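# Linear MPC with Preview: Stagewise Convex Tightening Loses a Logarithm in the Worst Case, and Loosening Recovers It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a disturbance can be tolerated by model predictive control (MPC) with an exact $N$-step preview. The plants are linear and stabilisable, with compact convex constraints containing the origin in their interior. The benchmark is the largest disturbance level $\gamma_\infty$ that can be handled when the whole future is known. First, for large $N$, rescaling the constraints along the horizon is shown to give recursive feasibility and input-to-state stability at level $(1-O(1/N))\gamma_\infty$. No invariant set is needed. The predictions may exceed the constraints by a relative amount $O(\ln N/N)$, although the closed loop never exceeds them. Second, this loosening is shown to be necessary. On one four-state plant, every recursively feasible single-trajectory scheme whose stagewise state and input sets are fixed closed convex subsets of the true constraints loses a fraction $\Omega(\ln N/N)$ of $\gamma_\infty$, whatever its cost. A tightening that matches this order is given. Finally, on a family of scalar plants, schemes that modify only the terminal set tolerate an arbitrarily small fraction of $\gamma_\infty$ for every $N$.

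## I. Introduction

When a disturbance can be measured ahead of time, it is natural to put the measurement into the prediction model of an MPC algorithm. A longer preview should then allow a larger disturbance to be handled within the constraints. The difficulty is that a new disturbance value enters the horizon at every step, and it may make the next optimisation problem infeasible. Earlier work on this issue is of two kinds.

The first kind designs the constraints of the online problem. Fang and Chen [1] keep the stage constraints unchanged, add a robustly invariant terminal set, and establish recursive feasibility and input-to-state stability (ISS) for nonlinear systems. Their terminal set must be invariant under a controller without preview, so the certified disturbance level does not increase with $N$. In [2], the terminal set is translated according to the last previewed value. Without preview, the standard device is to tighten the constraints along the horizon [3]. Parsi et al. [4] point out that a recursively feasible scheme needs the true constraints only at its first stage, and they compute the other stages by offline optimisation. For undisturbed systems, a long horizon can replace the terminal set [5].

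The second kind studies what is possible for general controllers. Liu and Ozay [6], [7] analyse invariant sets of the system augmented with its preview. For a fixed disturbance set that some finite preview already tolerates, they prove exponential convergence of the projected maximal invariant set. Disturbance levels that defeat every controller without preview are derived in [8]. Energy gains with preview, in the absence of hard constraints, are treated in [9], [10]. In online optimisation with ramp constraints, averaging several finite-horizon plans gives tight cost guarantees [11].

These results do not say how close an algorithm of the form used in [1] can come to the level $\gamma_\infty$ allowed by complete knowledge of the future. This paper answers that question, up to constants in the worst case, for linear plants with convex constraints and exact preview. Call $1-\gamma/\gamma_\infty$ the *loss* of a scheme that tolerates level $\gamma$. The contributions are as follows.

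(1) For every stabilisable plant and large $N$, an explicit scaling of the stage constraints gives recursive feasibility and ISS with loss $O(1/N)$. It loosens the late stages by $O(\ln N/N)$. A version that only tightens has loss $O(\ln N/N)$.

(2) On a fixed plant with polytopic constraints, every recursively feasible stagewise convex tightening has loss $\Omega(\ln N/N)$. This holds for every cost, even if each set depends on the preview up to $6N/\ln N$ steps beyond its own stage. Within this class, loss $O(1/N)$ therefore requires loosening of the order used in (1). To my knowledge, no such separation was known.

(3) On scalar plants, a terminal set alone, as in [1] and [2], can have loss arbitrarily close to one for every $N$.

The design builds on the observation of [4], the feedback correction of candidate plans in [3], and the use of convex combinations of plans as in [5], [11]. The scaling profile and the logarithmic lower bound are the new elements.

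Section II states the problem. Section III gives the design and its analysis, and Section IV its implementation. Section V contains the examples and lower bounds, and Section VI concludes.

*Notations:* $\mathbb I_{[i,j]}$ is the set of integers from $i$ to $j$. A PC-set is a compact convex set with the origin in its interior. $\|x\|$ is the Euclidean norm and $\|x\|_Q^2=x^TQx$. For a sequence, $\|\mathbf w\|=\max_i\|w_i\|$.

## II. Problem Formulation

### A. Controlled plant

The plant and its constraints are
$$x(k+1)=Ax(k)+Bu(k)+Ew(k),\qquad x(k)\in\mathbb X,\quad u(k)\in\mathbb U. \tag{1}$$
The disturbance satisfies $w(k)\in\gamma\mathbb W$, and $\gamma\ge0$ is called its level.

*Assumption 1.* $\mathbb X$, $\mathbb U$ and $\mathbb W$ are PC-sets, $(A,B)$ is stabilisable, and $E\neq0$.

*Assumption 2.* At time $k$, the state $x(k)$ and the window $\mathbf w(k)=(w(k),\dots,w(k+N-1))$ are known exactly.

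Given a state $x$ and a window $\mathbf w=(w_0,\dots,w_{N-1})$, a *feasible plan* is a solution of
$$
\begin{aligned}
&x_0=x,\qquad x_{i+1}=Ax_i+Bu_i+Ew_i,\qquad u_i\in\mathbb U_i, && i\in\mathbb I_{[0,N-1]},\\
&x_i\in\mathbb X_i, && i\in\mathbb I_{[0,N]}.
\end{aligned}\tag{2}
$$
A *scheme* consists of closed convex sets $\mathbb X_i,\mathbb U_i$, with $\mathbb X_0\subseteq\mathbb X$ and $\mathbb U_0\subseteq\mathbb U$, together with a rule for selecting a feasible plan, such as minimising a cost. The input $u_0$ of the selected plan is applied. The closed loop thus satisfies the true constraints as long as (2) is feasible. The sets and the rule may be designed for the given $N$ and $\gamma$.

### B. Definitions

*Definition 1 (Tolerated level).* A scheme *tolerates* $\gamma$ if (2) is feasible for some pair $(x,\mathbf w)$ with $\mathbf w\in(\gamma\mathbb W)^N$, and if, from every such feasible pair, it remains feasible in closed loop for all disturbances in $\gamma\mathbb W$.

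This is the notion of recursive feasibility in [1, Theorem 1].

*Definition 2 (Overshoot and anticipation).* A scheme has *overshoot* $\eta\ge0$ if $\mathbb X_i\subseteq(1+\eta)\mathbb X$ and $\mathbb U_i\subseteq(1+\eta)\mathbb U$ for all $i$. It is a *tightening* if $\eta=0$. The sets may depend on the window. The scheme has *anticipation* $d\ge 0$ if $\mathbb X_i$ and $\mathbb U_{i-1}$ depend only on the entries $w_j$ with $j<i+d$.

Fixed sets have $d=0$. A terminal set $\mathbb X_N$ that depends on the whole window is also allowed when $d=0$. For linear plants and convex terminal sets in $\mathbb X$, the algorithms of [1] and [2] are therefore tightenings with $d=0$.

*Definition 3 (Benchmark).* A finite disturbance sequence is *$\rho$-admissible* if some trajectory driven by it, with freely chosen initial state, has all states in $\rho\mathbb X$ and all inputs in $\rho\mathbb U$. The number $\gamma_\infty$ is the supremum of those $\gamma$ for which every finite sequence in $\gamma\mathbb W$ is $1$-admissible.

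No controller can enforce the constraints at a level above $\gamma_\infty$. A stabilising linear feedback shows that $\gamma_\infty>0$, and boundedness of the constraints gives $\gamma_\infty<\infty$. The supremum is attained by compactness. By linearity, every finite sequence in $\rho\gamma_\infty\mathbb W$ is $\rho$-admissible.

## III. MPC with Preview and Scaled Constraints

### A. Design of the optimisation problem

For $Q>0$ and $R>0$, the proposed scheme minimises
$$\sum_{i=0}^{N-1}\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)+\|x_N\|_Q^2\quad\text{subject to (2), with } \mathbb X_i=r_i\mathbb X,\ \ \mathbb U_i=r_i\mathbb U. \tag{3}$$
It remains to choose the scalars $r_i$.

### B. Design of the scaling factors

Let $\mathbb Z=\mathbb X\times\mathbb U$, and let $g(y)=\inf\{r>0:y\in r\mathbb Z\}$ be its gauge, which is subadditive and positively homogeneous. Choose $K$ such that $A_K=A+BK$ is Schur stable. There exist $\lambda\in(0,1)$ and a norm $\|\cdot\|_*$ such that
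$$\|A_Ke\|_*\le\lambda\|e\|_*,\qquad g(e,Ke)\le\|e\|_*\qquad\text{for all }e. \tag{4}$$
Define
$$D=\max_{x\in\mathbb X}\|x\|_*,\qquad C=\frac{3D}{1-\lambda},\qquad a=C+1,\qquad \sigma=\frac{4a\ln N}{N}.$$
The constant $a$ does not depend on $N$. Take $N$ and $\rho$ such that
$$\sigma+\frac{2a^2}{N}\le\frac12,\qquad \frac12\le\rho\le1-\frac{2a^2}{N}. \tag{5}$$
Starting from $\theta_N=1$, define backwards
$$h_i=\min\{\theta_i,\sigma\},\qquad \theta_{i-1}=\theta_i-\frac{\theta_ih_i}{a}. \tag{6}$$
The scaling factors are
$$r_i=\rho+s_i,\qquad s_i=h_i+C\theta_0\lambda^i,\qquad i\in\mathbb I_{[0,N]}. \tag{7}$$
Both $\theta_i$ and the increments $\delta_i=\theta_i-\theta_{i-1}=\theta_ih_i/a$ are positive and nondecreasing in $i$.

*Lemma 1.* Under (5), $\theta_0\le2a/N$, $r_0\le1$, and $r_i\le\rho+\sigma+2a^2/N\le2$ for all $i$.

*Proof:* Condition (5) implies $N\ge4$ and $1/N\le\sigma\le1/2$. If $\theta_i>\sigma$, then $\theta_i=(1-\sigma/a)^{N-i}$, so
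$$N-i<\frac a\sigma\ln\frac1\sigma\le\frac N4 .$$
Hence at most $N/4+1\le N/2$ indices $i\in\mathbb I_{[1,N]}$ have $\theta_i>\sigma$. Each of the others satisfies
$$\frac1{\theta_{i-1}}=\frac{1}{\theta_i(1-\theta_i/a)}\ge\frac1{\theta_i}+\frac1a .$$
Thus $1/\theta_0\ge N/(2a)$. The remaining claims follow from $s_0\le a\theta_0$ and $s_i\le\sigma+a\theta_0$. ∎

### C. Theoretical analysis

*Theorem 1.* Let Assumptions 1–2 and (5) hold. Suppose that problem (3), with the factors (7), is feasible at time $k$, and that the first input of any feasible plan is applied. If $\mathbf w(k+1)$ is $\rho$-admissible, then the problem is feasible at time $k+1$. In particular, the scheme tolerates $\rho\gamma_\infty$.

*Proof:* All indices are counted from time $k$. Write the old plan as $y_i=(x_i,u_i)$, $i\in\mathbb I_{[0,N]}$, with $u_N=0$. Let $y_i^*=(x_i^*,u_i^*)\in\rho\mathbb Z$, $i\in\mathbb I_{[1,N+1]}$, be a trajectory driven by the new window $(w_1,\dots,w_N)$, with $u^*_{N+1}=0$. Put $\zeta_i=x_i-x_i^*$ for $i\in\mathbb I_{[1,N]}$. By Lemma 1, $\|\zeta_i\|_*\le3D$.

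Define the corrections
$$e_1=(\theta_0+\delta_1)\zeta_1,\qquad e_i=A_Ke_{i-1}+\delta_i\zeta_i\quad(i\in\mathbb I_{[2,N]}),\qquad e_{N+1}=A_Ke_N. \tag{8}$$
With $\theta_{N+1}=1$ and $y_{N+1}=0$, the candidate plan is
$$\tilde y_i=(\tilde x_i,\tilde u_i)=(1-\theta_i)y_i+\theta_iy_i^*+(e_i,Ke_i),\qquad i\in\mathbb I_{[1,N+1]}. \tag{9}$$
Its last input $\tilde u_{N+1}$ is discarded.

The candidate starts at the correct state, since $\tilde x_1=x_1-\theta_1\zeta_1+e_1=x_1$. For $1\le i\le N-1$,
$$A\tilde x_i+B\tilde u_i+Ew_i=x_{i+1}-\theta_i\zeta_{i+1}+A_Ke_i=\tilde x_{i+1}.$$
For $i=N$, the left side equals $x^*_{N+1}+A_Ke_N=\tilde x_{N+1}$, because $\theta_N=1$.

The point $\tilde y_i$ occupies stage $i-1$ of the new problem, so it remains to prove $g(\tilde y_i)\le\rho+s_{i-1}$. Since the increments are nondecreasing, (4) and (8) give
$$\|e_i\|_*\le C(1-\lambda)\theta_0\lambda^{i-1}+C\delta_i,\qquad i\in\mathbb I_{[1,N]}.$$
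Using $\theta_ih_i=(C+1)\delta_i$ and $h_i-h_{i-1}\le\delta_i$, we obtain
$$
\begin{aligned}
g(\tilde y_i)-\rho&\le(1-\theta_i)s_i+\|e_i\|_*\\
&\le h_i-\theta_ih_i+C\theta_0\lambda^i+C(1-\lambda)\theta_0\lambda^{i-1}+C\delta_i\\
&=h_i-\delta_i+C\theta_0\lambda^{i-1}\ \le\ s_{i-1}.
\end{aligned}
$$
At the last stage,
$$g(\tilde y_{N+1})-\rho\le\lambda\|e_N\|_*\le C\theta_0\lambda^N+Ch_N/a\le s_N .$$
The candidate is therefore feasible.

Finally, $r_0\le1$, the pair $(0,\mathbf 0)$ is feasible, and every window in $\rho\gamma_\infty\mathbb W$ is $\rho$-admissible. This proves the last claim. ∎

Two choices of $\rho$ give the following result.

*Corollary 1.* Let Assumptions 1–2 and the first inequality in (5) hold.

1) With $\rho=1-2a^2/N$, the scheme has loss at most $2a^2/N$ and overshoot $4a\ln N/N$.

2) With $\rho=1-\sigma-2a^2/N$, the scheme is a tightening with loss at most $(4a\ln N+2a^2)/N$.

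*Remark 1.* The first claim of Theorem 1 does not involve $\mathbb W$. It applies to any individual disturbance sequence whose windows are $\rho$-admissible, including sequences that can be handled only because some disturbance values offset others.

*Theorem 2.* Let Assumptions 1–2 hold. There is $N_0$ such that, for all $N\ge N_0$ and $\rho$ satisfying (5), the closed loop is ISS in the following sense. If (3) is feasible at time $0$ and all later windows are $\rho$-admissible, then
$$\|x(k)\|\le c_N\Big[(1-\theta_0/2)^{k/2}\|x(0)\|+\max_{j<k+N}\|w(j)\|\Big], \tag{10}$$
where $c_N$ does not depend on $k$, $x(0)$ or the disturbance.

*Proof:* Let $V(k)$ be the optimal value at time $k$, and write $\|(x,u)\|_\ell^2=\|x\|_Q^2+\|u\|_R^2$. The letter $c$ denotes constants independent of $N$, $\rho$ and the signals.

The first step bounds $V$. Under $u=Kx$, the trajectory from $x$ driven by $\mathbf w$ has size at most $c(\|x\|+\|\mathbf w\|)$ at every stage. It lies in $\frac12\mathbb Z\subseteq\rho\mathbb Z$ when $\|x\|+\|\mathbf w\|$ is below a fixed positive threshold. Above that threshold, every trajectory in $2\mathbb Z$ obeys a bound of the same form. Hence
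$$\lambda_{\min}(Q)\|x(k)\|^2\le V(k)\le cN\big(\|x(k)\|+\|\mathbf w(k)\|\big)^2. \tag{11}$$
Let $\omega=\max_{0\le i\le N}\|w(k+i)\|$. The same argument with $x=0$ shows that the trajectory $y^*$ in (9) can be chosen with $\|y_i^*\|_\ell\le c\omega$.

The second step bounds the corrections. Apply (9) to the optimal plan, and put $p_i=\|y_i\|_\ell$ and $b_i=\|(e_i,Ke_i)\|_\ell$. Then $V(k)=\sum_{i=0}^Np_i^2$. We have $\|\zeta_j\|_*\le c(p_j+\omega)$ and $\delta_j\le\sigma\theta_j$. The dynamics also give $\|\zeta_1\|_*\le c(p_0+\omega)$. By (8) and monotonicity of $\theta_i$,
$$\frac{b_i}{\sqrt{\theta_i}}\le c\lambda^{i-1}\sqrt{\theta_0}\,(p_0+\omega)+c\sigma\sum_{j=1}^{\min\{i,N\}}\lambda^{i-j}\sqrt{\theta_j}\,(p_j+\omega).$$
Convolution with $(\lambda^i)_{i\ge0}$ has $\ell_2$ gain at most $1/(1-\lambda)$. Therefore
$$\sum_{i=1}^{N+1}\frac{b_i^2}{\theta_i}\le c\theta_0p_0^2+c\sigma^2\sum_{j=1}^N\theta_jp_j^2+cN\omega^2. \tag{12}$$

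The third step proves descent. The point $\tilde y_i$ is a convex combination of $y_i$ and $y_i^*+(e_i,Ke_i)/\theta_i$, so
$$\|\tilde y_i\|_\ell^2\le(1-\theta_i)p_i^2+c\omega^2+2b_i^2/\theta_i .$$
Summing over $i$ and using (12) yields
$$V(k+1)-V(k)\le-(1-c\theta_0)p_0^2-(1-c\sigma^2)\sum_{j=1}^N\theta_jp_j^2+cN\omega^2 .$$
Both $\theta_0$ and $\sigma$ tend to zero as $N$ grows, so both factors in parentheses are at least $1/2$ for large $N$. Then
$$V(k+1)\le(1-\theta_0/2)V(k)+cN\omega^2 .$$
Iterating this inequality and using (11) gives (10). ∎

## IV. Implementation

**Offline:**

1. Choose a stabilising $K$, and choose $\lambda<1$ above the spectral radius of $A_K$.
2. Solve $\lambda^{-2}A_K^TPA_K-P=-I$. A sufficiently large multiple of $\|\cdot\|_P$ satisfies (4).
3. Compute $a$, choose $N\ge N_0$ and $\rho$ satisfying (5), and evaluate (6)–(7).

**Online:** Measure $x(k)$, update the window, solve (3), and apply $u_0$.

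For polytopic constraints, (3) is an ordinary MPC quadratic program with rescaled right-hand sides. The design needs neither an invariant set nor the value of $\gamma_\infty$. The trajectory $y^*$ is used only in the proofs.

## V. Examples and Lower Bounds

### A. A terminal set alone

For $\mu\ge2$, consider
$$x^+=\mu x+u+\mu w,\qquad \mathbb X=\mathbb U=\mathbb W=[-1,1]. \tag{13}$$
The trajectory $x(k)=-w(k)$, $u(k)=-w(k+1)$ shows that $\gamma_\infty\ge1$. It uses only two steps of preview.

*Proposition 1.* Let a scheme for (13) have $\mathbb X_i=\mathbb X$ and $\mathbb U_i=\mathbb U$ for $i<N$. Let its terminal set $\mathbb X_N\subseteq\mathbb X$ depend arbitrarily on the window. If the scheme tolerates $\gamma$, then $\gamma\le2/\mu$.

*Proof:* The zero window can be reached in closed loop, so its terminal set is a nonempty interval $[\alpha,\beta]$. Put $x_N=\beta$ and $x_i=(x_{i+1}+1)/\mu\in\mathbb X$. From the resulting $x_0$ and the zero window, the only feasible plan is $u_i\equiv-1$, because every other input sequence ends above $\beta$.

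Let the next window be $(0,\dots,0,\gamma)$. Every new plan has state at least $\beta$ after $N-1$ steps. Feasibility thus requires $\mu\beta-1+\mu\gamma\le1$. The mirror argument gives $\mu\alpha+1-\mu\gamma\ge-1$. Subtracting these inequalities yields $\mu(\beta-\alpha)+2\mu\gamma\le4$. ∎

By Corollary 1, the proposed scheme tolerates $(1-o(1))\gamma_\infty$ on the same plant.

### B. A plant that separates tightening from loosening

Take $x=(\xi,\varphi,\nu_1,\nu_2)\in\mathbb R^4$, $\mathbb U=[-1,1]$, $\mathbb W=[-1,1]^2$, and
$$
\begin{gathered}
\xi^+=u,\qquad \varphi^+=\xi,\qquad (\nu_1,\nu_2)^+=w,\\
\mathbb X=\Big\{x\in[-1,1]^4:\ |\varphi-\xi|\le1-\nu_1,\ \ \Big|\varphi-\frac{\xi+3\nu_2}{4}\Big|\le1+\nu_1\Big\}.
\end{gathered}\tag{14}
$$
The matrix $A$ is nilpotent, and Assumption 1 holds. Along any trajectory, $x_{i+1}=(\xi_{i+1},\xi_i,w_i)$. The disturbance therefore selects the relation that two consecutive values of $\xi$ must satisfy.

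This plant has $\gamma_\infty=1$. The bound $\gamma_\infty\le1$ follows from $|\nu_1|\le1$. Conversely, given $\xi_{i+1}\in[-1,1]$ and $w_i=(\nu_1,\nu_2)\in\mathbb W$, put
$$\xi_i=(1-\tau)\xi_{i+1}+\tau\,\frac{\xi_{i+1}+3\nu_2}{4},\qquad \tau=\frac{1-\nu_1}{2}.$$
This is a convex combination of two points of $[-1,1]$. Its distances from them are at most $2\tau=1-\nu_1$ and $2(1-\tau)=1+\nu_1$, so $x_{i+1}\in\mathbb X$. Running the recursion backwards, with one extra step $w_{-1}=0$ to define $x_0$, shows that every finite sequence in $\mathbb W$ is $1$-admissible.

Let $\gamma=1-\varepsilon\le1$. Four disturbance values will be used.

| Value of $w_i$ | Consequence of $x_{i+1}\in\mathbb X$ |
|---|---|
| hold: $(\gamma,0)$ | $\lvert\xi_i-\xi_{i+1}\rvert\le\varepsilon$ |
| contraction: $(-\gamma,0)$ | $\lvert\xi_i-\xi_{i+1}/4\rvert\le\varepsilon$ |
| positive demand: $(-\gamma,\gamma)$ | $\xi_i\ge\frac12-\frac74\varepsilon$ |
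| negative demand: $(-\gamma,-\gamma)$ | $\xi_i\le-\frac12+\frac74\varepsilon$ |

An elementary ramping argument limits every controller.

*Lemma 2.* Suppose that, from some initial state and window, a controller with $N$-step preview enforces the constraints of (14) at level $1-\varepsilon$. Then $\varepsilon\ge1/(2N+4)$.

*Proof:* Supply holds until the window at some time $k$ contains only holds. If $\xi(k)\ge0$, let $w(k+N)$ be a negative demand. Then $-N\varepsilon\le\xi(k+N)\le-\frac12+\frac74\varepsilon$, which gives the claim. If $\xi(k)<0$, use a positive demand. ∎

### C. The logarithmic lower bound

*Theorem 3.* Suppose that a scheme of the form (2), with closed convex sets, overshoot $\eta$ and anticipation $d$, tolerates level $1-\varepsilon$ on the plant (14). Then, whatever its selection rule,
$$\varepsilon+\eta\ \ge\ \min\Big\{\frac{\ln N}{600N},\ \frac1{100d}\Big\}, \tag{15}$$
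where $1/0=\infty$.

The proof estimates how far the interval of feasible initial values of $\xi$ moves when the last entry of a window is changed. For a suitable window, recursive feasibility bounds the inward movement of each endpoint by $O(\varepsilon)$. Convexity forces one endpoint to move inward by at least a constant times $e^{-O(\varepsilon N)}$.

*Proof:* Dividing all signals and design sets by $1+\eta$ gives a tightening that tolerates $(1-\varepsilon)/(1+\eta)$. Its loss is $(\varepsilon+\eta)/(1+\eta)$. It therefore suffices to treat $\eta=0$.

Suppose that (15) fails. Lemma 2 gives $\varepsilon\ge1/(6N)$, so $\ln N>100$ and hence $0<\varepsilon<10^{-3}$. Put $L=\lfloor1/(100\varepsilon)\rfloor$. Then
$$L\varepsilon\le0.01,\qquad L-1\ge\frac1{125\varepsilon},\qquad d\le L,\qquad N\ge\frac1{2\varepsilon}-2\ge2L+2. \tag{16}$$
A demand at stage $i$ forces $\xi_i\ge0.49$ or $\xi_i\le-0.49$, according to its sign.

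For a window $\mathbf w$, define
$$\mathcal R_i=\{(\xi,z):(z,\xi,w_i)\in\mathbb X_{i+1},\ z\in\mathbb U_i\}.$$
For $i=0$, require in addition that $\xi$ is the first coordinate of a point of $\mathbb X_0$. Each $\mathcal R_i$ is compact and convex, and depends only on $w_0,\dots,w_{i+d}$. Define backwards
$$\mathcal F_N(\mathbf w)=[-1,1],\qquad \mathcal F_i(\mathbf w)=\{\xi:(\xi,z)\in\mathcal R_i\text{ for some }z\in\mathcal F_{i+1}(\mathbf w)\}.$$
Then $\mathcal F_0(\mathbf w)$ is the set of first coordinates of the states that are feasible with $\mathbf w$. Every window in $(\gamma\mathbb W)^N$ can be reached in closed loop, so all these sets are nonempty compact intervals in $[-1,1]$.

*Step 1: a window whose feasible interval cannot shrink much.* Let $v_t$ be a contraction when $L$ divides $t$, and a hold otherwise. Put $\mathbf v_t=(v_t,\dots,v_{t+N-1})$ and $\mathcal F_0(\mathbf v_t)=[\alpha_t,\beta_t]$.

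For $t\in\mathbb I_{[1,L-1]}$, the window $\mathbf v_t$ begins with a hold, so every feasible first input changes $\xi$ by at most $\varepsilon$. Start the closed loop at either endpoint of $[\alpha_t,\beta_t]$. Definition 1 gives
$$\max\mathcal F_0(\mathbf w')\ge\beta_t-\varepsilon,\qquad \min\mathcal F_0(\mathbf w')\le\alpha_t+\varepsilon \tag{17}$$
for every window $\mathbf w'$ that can follow $\mathbf v_t$.

The lengths $\beta_t-\alpha_t$ lie in $[0,2]$. For some $t\in\mathbb I_{[1,L-1]}$, the length therefore increases by at most $2/(L-1)\le250\varepsilon$ from $t$ to $t+1$. Combining this with (17) for $\mathbf w'=\mathbf v_{t+1}$ gives
$$\beta_{t+1}-\beta_t\le251\varepsilon,\qquad \alpha_t-\alpha_{t+1}\le251\varepsilon .$$
Fix $\mathbf w=\mathbf v_{t+1}$. Let $\mathbf w^+$ and $\mathbf w^-$ be obtained by replacing its last entry with a positive and a negative demand, respectively. Both can follow $\mathbf v_t$, so (17) yields
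$$
\begin{aligned}
\max\mathcal F_0(\mathbf w)-\max\mathcal F_0(\mathbf w^-)&\le252\varepsilon,\\
\min\mathcal F_0(\mathbf w^+)-\min\mathcal F_0(\mathbf w)&\le252\varepsilon.
\end{aligned}\tag{18}
$$

*Step 2: a constant gap near the end of the horizon.* Take a feasible plan for $\mathbf w$, and assume that it has $\xi_{N-1}\ge0$. In the opposite case, the argument below applies to $-\xi$, with $\mathbf w^+$ and the second line of (18). Put
$$\Delta_i=\max\mathcal F_i(\mathbf w)-\max\mathcal F_i(\mathbf w^-).$$

Let $j$ and $j+L$ be the last two contraction indices of $\mathbf w$ in $\mathbb I_{[0,N-2]}$. They exist by (16). For either window, every sequence satisfying the relations $\mathcal R_j,\dots,\mathcal R_{N-1}$ obeys
$$\Big|\xi_j-\frac{\xi_{N-1}}{16}\Big|\le\varepsilon+\frac{L\varepsilon}4+\frac{L\varepsilon}{16}<0.005 .$$
The window $\mathbf w^-$ forces $\xi_{N-1}\le-0.49$, and therefore
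$$\Delta_j\ge\frac{0.49}{16}-0.01\ge0.02. \tag{19}$$

From any stage $i\le j$, both windows continue with at most $L-1$ holds, a contraction, $L-1$ holds and another contraction. Hence $|\xi_i|\le L\varepsilon+L\varepsilon/4+1/16<0.08$, that is,
$$\mathcal F_i(\mathbf w),\ \mathcal F_i(\mathbf w^-)\subseteq[-0.08,0.08],\qquad i\le j. \tag{20}$$

*Step 3: convex sets reduce the gap only slowly.* Fix $i<j$. Since $i+d\le N-3$, the windows $\mathbf w$ and $\mathbf w^-$ have the same relation $\mathcal R_i$. Define
$$\psi_i(z)=\max\{\xi:(\xi,z)\in\mathcal R_i\}.$$
This function is concave on its domain, which is an interval. It satisfies $|\psi_i(z)-\kappa_iz|\le\varepsilon$, where $\kappa_i=1$ for a hold and $\kappa_i=1/4$ for a contraction.

The domain contains $[-0.11,0.11]$. To see this, replace entry $i+d+1$ of $\mathbf w$ by a positive demand. This leaves $\mathcal R_i$ unchanged, and the modified window has a feasible plan. The entries $i+1,\dots,i+d$ contain at most one contraction, so this plan has
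$$\xi_{i+1}\ge0.49/4-d\varepsilon\ge0.11 .$$
A negative demand similarly gives a point of the domain that is at most $-0.11$.

For $-0.08\le z<z'\le0.08$, concavity now implies
$$\frac{\psi_i(z')-\psi_i(z)}{z'-z}\ge\frac{\psi_i(0.11)-\psi_i(0.08)}{0.03}\ge\kappa_i-67\varepsilon>0 .$$
By (20), $\max\mathcal F_i=\psi_i(\max\mathcal F_{i+1})$ for both windows. Backward induction from (19) gives
$$\Delta_i\ge(\kappa_i-67\varepsilon)\Delta_{i+1}>0,\qquad i<j. \tag{21}$$

*Step 4: comparison.* Since $\varepsilon<10^{-3}$, we have $1-67\varepsilon\ge e^{-72\varepsilon}$ and $1/4-67\varepsilon\ge1/6$. At most $N/L\le125\varepsilon N$ contractions precede stage $j$. Combining (18), (19) and (21) gives
$$252\varepsilon\ \ge\ \Delta_0\ \ge\ 0.02\,e^{-72\varepsilon N}\,6^{-125\varepsilon N}\ \ge\ 0.02\,e^{-300\varepsilon N}.$$
With $\varepsilon<\ln N/(600N)$, this implies $\sqrt N<21\ln N$. That is false when $\ln N>100$, so (15) holds. ∎

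Corollary 1, Lemma 2 and Theorem 3 together give the following result.

*Corollary 2.* For the plant (14) and schemes of the form (2) with anticipation $d\le6N/\ln N$, the following hold as $N\to\infty$.

1) The infimum of the loss over all tightenings is $\Theta(\ln N/N)$.

2) When loosening is allowed, it is $\Theta(1/N)$. No controller with $N$-step preview achieves a smaller order.

3) Every scheme with loss $o(\ln N/N)$ needs overshoot $\Omega(\ln N/N)$. The first design of Corollary 1 is thus order-optimal in both loss and overshoot.

*Remark 2.* The constants have not been optimised, and the separation is asymptotic. Theorem 3 concerns recursive feasibility from every initially feasible pair. It does not cover nonconvex stage sets, or additional constraints that couple different stages or couple $x_i$ with $u_i$.

## VI. Conclusions

For stabilisable linear plants with convex constraints and exact preview, the disturbance level that MPC tolerates depends on how its stage constraints are designed. A terminal set alone can leave almost all of the attainable level unused, however long the preview is. Stagewise convex tightening with fixed sets reduces the worst-case loss to order $\ln N/N$ and no further. Letting distant predictions exceed the constraints by order $\ln N/N$ gives the optimal worst-case order $1/N$, while retaining closed-loop constraint satisfaction and ISS. Nonlinear plants and inexact preview are not treated here.
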